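# Frequency selection for energy minimization in optimal time, with convex or non convex Lipschitz costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of $N$ processor speeds minimizing the expected energy, given a cost function $g$ and the distribution $\mu$ of the required speeds. We assume exact arithmetic and unit-cost access to $g$ and to the partial mass and first moment of $\mu$. For a $p$-Lipschitz cost, Gaujal and Thierry reach an additive error $\varepsilon$ in time $O(Np^2/\varepsilon^2)$. We reach it in time $O(p/\varepsilon)$, and in time $O(\sqrt{p/\varepsilon})$ when $g$ is also convex. For $\varepsilon/p$ small enough, both bounds are optimal for every $N$, even among randomized algorithms. We also select the best $N$ speeds among $k$ sorted candidates exactly, for an arbitrary cost, in time $O(k\log k\log(N+2))$ instead of $O(Nk^2)$.

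**keywords:** Energy consumption; dynamic programming; Monge property; circuit design.

## 1 Introduction

A processor saves energy by adapting its speed to its load. Much is known about scheduling once the available speeds are fixed, starting with [17]. Choosing these speeds is a separate design problem, studied in [9, 10].

Gaujal and Thierry [9] describe the circuit by a cost function $g$ and the workload by a measure $\mu$. Their dynamic program finds the best $N$ speeds among $k$ candidates in $O(Nk^2)$ operations. They prove that, for a $p$-Lipschitz cost, a uniform grid with $k>p/\varepsilon$ loses at most $\varepsilon$. Their method covers non convex costs, which arise from leakage and hardware constraints.

The convex case can be accelerated with known tools, because it is a shortest path problem with a prescribed number of edges in a Monge graph. This problem was studied in [2, 3, 4, 14], and Chi and Lian [7] recently solved it in time $O(k\log(N+2))$. On the uniform grid, this gives $O((p/\varepsilon)\log(N+2))$ operations.

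The special case $g(f)=f^2$ is known as dual quantization [12] or adaptive stochastic quantization [5, 18]. For this cost, Ben Basat et al. [5] obtain an error $O(1/k^2)$ on a uniform grid, but with about twice the allowed number of levels. White and Singal [15] obtain a relative error $\varepsilon$ in time $O(d\log(d/\varepsilon))$ for a measure given by $d$ atoms, a guarantee that is not comparable with ours. When $g$ is not convex, the Monge property fails, and we know of no improvement on the $O(Nk^2)$ bound.

In this paper, we determine the complexity of the additive approximation in the unit-cost model of Section 2.1. It is $\Theta(p/\varepsilon)$ for $p$-Lipschitz costs and $\Theta(\sqrt{p/\varepsilon})$ for convex $p$-Lipschitz costs, for every $N\ge1$ and $\varepsilon/p$ small enough. Our algorithms never use more than $N$ speeds.

Three ideas are involved. First, replacing chords by common tangents makes the problem Monge for *every* cost, without changing its optimum. Second, a grid adapted to both $g$ and $\mu$ can be much smaller than the uniform one. Finally, in the convex case, a Lagrange multiplier can be located on coarse grids, so that the finest grid is scanned only a constant number of times.

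Section 2 presents the model. Section 3 solves the discrete problem and bounds the loss due to the grid. Section 4 gives the two approximation algorithms and the lower bounds, and Section 5 contains some extensions.

## 2 Presentation of the model

### 2.1 Access to $g$ and $\mu$

Speeds range over $[0,1]$. Running at speed $f$ costs $g(f)$, and $\mu$ is a probability measure on $[0,1]$, possibly with atoms. A *query* at $x$ returns

$$g(x),\qquad M_0(x)=\mu([0,x]),\qquad M_1(x)=\int_{[0,x]}f\,d\mu(f).$$

These are the quantities used at unit cost by the dynamic program of [9]. Queries, exact arithmetic operations, comparisons and the usual operations on array indices take unit time. The parameters $N\geq 1$, $p$ and $\varepsilon$ are given.

A query also provides

$$\varphi(x)=\int (x-f)_+\,d\mu(f)=xM_0(x)-M_1(x).$$

The function $\varphi$ is convex, with slopes in $[0,1]$.

### 2.2 Statement of the problem

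The speeds $0$ and $1$ are always available. A *selection* is a finite set $P\subset(0,1)$ of additional speeds. The circuit emulates other speeds by time sharing, so its cost is the lower convex hull $h_P$ of the points $(f,g(f))$, $f\in P\cup\{0,1\}$. In other words, $h_P$ is the largest convex function that is at most $g$ on $P\cup\{0,1\}$. We set

$$H(P)=\int h_P\,d\mu,\qquad S^*(N)=\inf_{|P|\le N}H(P).$$

This is the objective of [9, Section 4.2]. When $g$ is convex, $h_P$ is the linear interpolation of $g$. Adding a speed never increases $h_P$.

A selection is *$\varepsilon$-optimal* if $|P|\le N$ and $H(P)\le S^*(N)+\varepsilon$. Algorithms return the list of its elements.

A *grid* is a finite sorted set $C\subset[0,1]$ containing $0$ and $1$. We write $u_C$ for the linear interpolation of a function $u$ on $C$, and $S_C^*(N)$ for the optimum over selections contained in $C$.

## 3 Shortest path solution

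Let $C$ be a grid with $k$ points. Consider the graph with an edge of weight $w(a,b)$ for each pair $a<b$ of $C$. It is *Monge* if

$$w(a,c)+w(b,d)\le w(a,d)+w(b,c)\qquad\text{for all } a\le b<c\le d. \tag{1}$$

We use two known results on Monge graphs whose weights are available in constant time.

* A shortest path from $0$ to $1$ can be found in time $O(k)$ [8, 16].
* For $N\le k-2$, a shortest path with exactly $N+1$ edges can be found in time $O(k\log(N+2))$ and space $O(k)$ [7, Theorem 1.2].

Both algorithms are deterministic.

### 3.1 Restoring the Monge property

In [9], the weight of an edge is the integral of the chord of $g$. These weights need not satisfy (1). With $\mu$ concentrated at $1/2$ and $g$ equal to $0,1,1,0$ at $0,\frac13,\frac23,1$, inequality (1) would read $3/2\le1$.

Nor can one discard the points lying above the convex hull of $g$. With the same measure and the values $0,-1,-0.9,-1,0$ at $0,\frac13,\frac12,\frac23,1$, the best single speed is $1/2$.

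We therefore change the weights. For $a<b$ in $C$, consider the lower convex hull of the points $(x,g(x))$, $x\in C\setminus(a,b)$. It is affine on $[a,b]$. We call the corresponding affine function $\ell_{ab}$ the *bridge* over $(a,b)$.

The bridge is at most $g$ on $C\setminus(a,b)$. It equals $g$ at two *contact points* of $C$, one in $[0,a]$ and one in $[b,1]$. We define

$$w(a,b)=\int_{(a,b]}\ell_{ab}\,d\mu .$$

**Lemma 1.** *For every function $g$, these weights satisfy (1).*

*Proof.* Removing fewer points can only lower the hull. Hence

$$\ell_{ac}\le\ell_{ad}\ \text{ on }[a,c],\qquad \ell_{bd}\le\ell_{ad}\ \text{ on }[b,d]. \tag{2}$$

This settles the contributions of $(a,b]$ and $(c,d]$ to (1). It remains to prove that

$$\ell_{ac}+\ell_{bd}\le\ell_{ad}+\ell_{bc}\quad\text{on }[b,c]. \tag{3}$$

Let $a',d'$ be the contact points of $\ell_{ad}$, and $b',c'$ those of $\ell_{bc}$.

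If $b'\le a$, then $b'$ and $c'$ both lie outside $(a,c)$. So $\ell_{ac}\le\ell_{bc}$ on $[b,c]$, and (3) follows from (2). The case $c'\ge d$ is symmetric.

Otherwise $a'<b'<c'<d'$. Subtracting an affine function from $g$ does not affect (3), so we may assume $\ell_{bc}=0$. Then $g(b')=g(c')=0$, while $g(a')\ge0$ and $g(d')\ge0$. On $[b,c]$, the bridge $\ell_{ac}$ is below the chord from $a'$ to $c'$, and $\ell_{bd}$ is below the chord from $b'$ to $d'$. For $t\in[b,c]$ we get

$$\begin{aligned}
\ell_{ac}(t)+\ell_{bd}(t)&\le g(a')\frac{c'-t}{c'-a'}+g(d')\frac{t-b'}{d'-b'}\\
&\le g(a')\frac{d'-t}{d'-a'}+g(d')\frac{t-a'}{d'-a'}=\ell_{ad}(t).\qquad\square
\end{aligned}$$

A selection $P=\{x_1<\dots<x_n\}\subset C$ defines a path, with $x_0=0$ and $x_{n+1}=1$. We set

$$W(P)=g(0)\mu(\{0\})+\sum_{i=0}^n w(x_i,x_{i+1}).$$

If $g$ is convex, bridges are chords and $W(P)=H(P)$. In general, the bridges along the path may use $2n$ interior contact points. The next lemma shows that $n$ of them are enough.

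**Lemma 2.** *For every selection $P\subset C$, we have $W(P)\le H(P)$. Moreover, from the bridges along $P$ and their contact points, one can compute in time $O(k)$ a selection $Q\subset C$ with $|Q|\le|P|$ and $H(Q)\le W(P)$.*

*Proof.* Let $\ell_i$ be the bridge over $(x_i,x_{i+1})$, with contact points $\alpha_i\le x_i$ and $\beta_i\ge x_{i+1}$. Since $P\subset C\setminus(x_i,x_{i+1})$, we have $\ell_i\le h_P$ on $[x_i,x_{i+1}]$. This proves the first claim.

For $1\le i\le n$, the affine function $\ell_i-\ell_{i-1}$ is non-decreasing. Indeed, it is at most $0$ at $\alpha_{i-1}$, it is at least $0$ at $\beta_i$, and $\alpha_{i-1}<\beta_i$. Set $q_0=0$, $q_{n+1}=1$ and

$$q_i=\begin{cases}\alpha_i&\text{if }\ell_i(x_i)\le\ell_{i-1}(x_i),\\ \beta_{i-1}&\text{otherwise.}\end{cases} \tag{4}$$

In the first case, $q_i\le x_i$ and $\ell_i\le\ell_{i-1}$ on $[0,x_i]$. In the second case, $q_i\ge x_i$ and $\ell_{i-1}\le\ell_i$ on $[x_i,1]$. In both cases,

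$$g(q_i)=\min(\ell_{i-1}(q_i),\ell_i(q_i)).$$

We also have $g(0)=\ell_0(0)$ and $g(1)=\ell_n(1)$. Let $Q=\{q_1,\dots,q_n\}\setminus\{0,1\}$. By convexity,

$$h_Q(t)\le\ell_j(t)\quad\text{whenever } q_j\le t\le q_{j+1}. \tag{5}$$

The $q_i$ need not be sorted. We show nevertheless that $h_Q(t)\le\ell_i(t)$ for all $t\in[x_i,x_{i+1}]$, which implies $H(Q)\le W(P)$. If $q_i\le t\le q_{i+1}$, this is (5).

If $t<q_i$, let $j<i$ be the largest index with $q_j\le t$. For $j<r\le i$ we have $q_r>t\ge x_r$. So $r$ falls in the second case of (4), and $\ell_{r-1}(t)\le\ell_r(t)$. With (5),

$$h_Q(t)\le\ell_j(t)\le\dots\le\ell_i(t).$$

If $t>q_{i+1}$, let $j>i$ be the smallest index with $q_{j+1}\ge t$. For $i<r\le j$ we have $q_r<t\le x_r$. So $r$ falls in the first case, and $\ell_r(t)\le\ell_{r-1}(t)$. Again $h_Q(t)\le\ell_j(t)\le\dots\le\ell_i(t)$. $\square$

This leads to the algorithm of Figure 1.

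```
if N ≥ k-2 then return C \ {0,1}
build the lower hulls of all prefixes and all suffixes of C
P := shortest path with N+1 edges for the bridge weights
return the selection Q obtained from P by rule (4)
```

**Fig. 1.** Exact selection on a grid, for an arbitrary cost.

**Theorem 1.** *For every function $g$ and every sorted grid $C$ with $k$ points, a selection attaining $S_C^*(N)$ can be computed in time $O(k\log k\log(N+2))$ and space $O(k)$.*

*Proof.* We may assume $N<k-2$. Some optimal selection has exactly $N$ points. By Lemma 2, $S_C^*(N)=\min_{|P|=N}W(P)$, and a minimizer of $W$ yields an optimal selection. By Lemma 1 and [7], it suffices to compute a bridge in time $O(\log k)$. Its weight then follows from $M_0$ and $M_1$ in constant time.

Link each $x\in C\setminus\{0\}$ to the preceding vertex of the lower hull of $C\cap[0,x]$. The usual left-to-right hull scan builds this tree in time $O(k)$, and the hull of each prefix is a path to the root. After $O(k)$ preprocessing, a level ancestor structure [6] returns any prescribed vertex of such a path in constant time. Suffixes are treated in the same way.

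The bridge $\ell_{ab}$ is the common lower tangent of a prefix hull and a suffix hull. These two convex chains are separated by a vertical line, so the binary search of Overmars and van Leeuwen [11] finds the tangent and its contact points in time $O(\log k)$. $\square$

We shall also need the classical exchange of two paths [3, 4].

**Lemma 3.** *Let $P,P'\subset C$ be selections with $|P|>N\ge|P'|$. In time $O(k)$ one can find selections $Q,Q'\subset C$ with $|Q|=N$, $|Q'|=|P|+|P'|-N$ and $W(Q)+W(Q')\le W(P)+W(P')$.*

*Proof.* Let $(x_i)$ and $(y_i)$ be the paths of $P$ and $P'$, and let $d=N-|P'|$. Take the smallest $i\ge0$ such that $x_{i+d+1}\le y_{i+1}$. It exists, since $i=|P'|$ qualifies. Then $y_i\le x_{i+d}<x_{i+d+1}\le y_{i+1}$. Define the paths of $Q$ and $Q'$ as

$$(x_0,\dots,x_{i+d},y_{i+1},\dots,1)\quad\text{and}\quad(y_0,\dots,y_i,x_{i+d+1},\dots,1).$$

They have the required sizes, and (1) gives the inequality. $\square$

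### 3.2 Bounding the loss of a grid

Rounding each speed to the nearest grid point, as in [9], gives an error proportional to the mesh. Instead, we first move the mass of $\mu$ to the grid, and then slide the speeds. For $g(f)=f^2$, it is known that optimal speeds can be taken in the support of a discrete measure [18]. Here is a version that does not use convexity.

**Lemma 4.** *Assume that $g=g_C$ and that $\mu$ is supported by $C$. For every selection $P$, there is a selection $Q\subset C$ with $|Q|\le|P|$ and $H(Q)\le H(P)$.*

*Proof.* It suffices to delete a point $z\in P\setminus C$, or to move it to $C$, without increasing $H$. Moving a point to $0$ or $1$ means deleting it.

If $z$ is not a vertex of $h_P$, delete it. Otherwise, let $a<z<b$ be the adjacent vertices of $h_P$. Let $u<z<v$ be consecutive points of $C$, and let $\ell$ be the affine function equal to $g$ on $[u,v]$.

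If $g(a)\le\ell(a)$, the point $(z,g(z))$ lies on or above the chord from $a$ to $v$. Replacing $z$ by $v$ then does not raise the hull. Symmetrically, if $g(b)\le\ell(b)$, we replace $z$ by $u$.

In the remaining case $g(a)>\ell(a)$ and $g(b)>\ell(b)$, so that $a<u$ and $v<b$. For $y\in[u,v]$, let $h^y$ equal $h_P$ outside $[a,b]$ and interpolate $g$ linearly at $a,y,b$. For $t\in[a,u]$,

$$h^y(t)=\ell(t)+(g(a)-\ell(a))\Big(1-\frac{t-a}{y-a}\Big),$$

which is concave in $y$. The same holds for $t\in[v,b]$. Since $\mu((u,v))=0$, the integral $\int h^y d\mu$ is concave in $y$. It equals $H(P)$ at $y=z$, so it is at most $H(P)$ for some $y\in\{u,v\}$. After replacing $z$ by this $y$, the hull is at most $h^y$. $\square$

**Proposition 1.** *Let $g$ be $p$-Lipschitz, and let $C$ be a grid such that $g_C\le g+\delta$ and $\varphi_C\le\varphi+\eta$ on $[0,1]$. For every selection $P$, there is a selection $Q\subset C$ with $|Q|\le|P|$ and*

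$$H(Q)\le H(P)+\delta+2p\eta .$$

*Proof.* Define a probability measure $\nu$ on $C$ by $\int u\,d\nu=\int u_C\,d\mu$. This is the splitting used in dual quantization [12]. It preserves the integrals of affine functions and does not decrease those of convex functions.

The function $x\mapsto\int(x-f)_+d\nu(f)$ is affine between consecutive points of $C$, and equals $\varphi$ on $C$. So it is $\varphi_C$.

The slopes of $h_P$ lie in $[-p,p]$. Hence $h_P(f)$ is an affine function plus $\sum_i\gamma_i(x_i-f)_+$, where $\gamma_i\ge0$ and $\sum_i\gamma_i\le2p$. Therefore

$$\int h_P\,d\nu-\int h_P\,d\mu=\sum_i\gamma_i(\varphi_C(x_i)-\varphi(x_i))\le2p\eta .$$

Let $\tilde h_P$ be the hull of $P$ for the cost $g_C$, so that $\tilde h_P\le h_P+\delta$. Apply Lemma 4 to $g_C$ and $\nu$, and let $Q\subset C$ be the resulting selection. Since $g=g_C$ on $C$,

$$H(Q)\le\int h_Q\,d\nu\le\int\tilde h_P\,d\nu\le\int h_P\,d\nu+\delta\le H(P)+\delta+2p\eta.\qquad\square$$

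Note that only an upper bound on $g_C$ is needed. We build our grids by bisection. The following estimate is of the type known for the sandwich algorithm [13].

**Lemma 5.** *Let $\psi$ be convex and continuous on a closed interval $I$, with slopes in an interval of length $V$, and let $\tau>0$. One can compute a sorted set $B\subset I$, containing the ends of $I$, such that*

$$\psi_B\le\psi+\tau,\qquad |B|\le2+3\sqrt{|I|V/\tau}.$$

*This takes $O(|B|)$ operations and evaluations of $\psi$.*

*Proof.* Starting from $I$, halve an interval whenever its chord exceeds $\psi$ by more than $\tau/2$ at the midpoint. On a final interval, the difference between the chord and $\psi$ is concave and non-negative. It is thus at most twice its value at the midpoint, hence at most $\tau$.

On an interval of depth $j$ along which the slope increases by $v$, the midpoint difference is at most $2^{-j}|I|v/4$. So at most $\min(2^j,A2^{-j})$ intervals of depth $j$ are halved, where $A=|I|V/(2\tau)$. The sum over $j$ is at most $4\sqrt A$. $\square$

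## 4 Optimal approximation algorithms

### 4.1 The non convex case

A Lipschitz cost has to be sampled at about $p/\varepsilon$ points, but most of the samples can be discarded before a path is computed.

**Theorem 2.** *If $g$ is $p$-Lipschitz and $0<\varepsilon\le p$, an $\varepsilon$-optimal selection can be computed deterministically in time $O(p/\varepsilon)$, uniformly in $N$.*

*Proof.* Put $\rho=p/\varepsilon$. Lemma 5 gives a grid $T$ with $|T|=O(\sqrt\rho)$ and $\varphi_T\le\varphi+\varepsilon/(4p)$. Let $G$ be the union of $T$ and the uniform grid of step $1/\lceil2\rho\rceil$. On an interval of length $l$, a chord of $g$ exceeds $g$ by at most $pl/2$. So $g_G\le g+\varepsilon/4$.

For each closed interval $I$ between consecutive points of $T$, compute the lower hull $\Gamma_I$ of the points $(x,g(x))$, $x\in G\cap I$. This takes time $O(\rho)$ in total. The function $\Gamma_I$ has slopes in $[-p,p]$, and $\Gamma_I\le g_G$ on $I$.

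Apply Lemma 5 to $\Gamma_I$ with $\tau=\varepsilon/4$, evaluating $\Gamma_I$ by binary search. For each point of the resulting set $B_I$, put in $C$ both ends of an edge of $\Gamma_I$ containing that point.

On $I$, the function $g_C$ is convex and agrees with $\Gamma_I$ on $B_I$. It is therefore below the interpolation of $\Gamma_I$ on $B_I$, and

$$g_C\le\Gamma_I+\varepsilon/4\le g+\varepsilon/2 .$$

Moreover $T\subset C$, so $\varphi_C\le\varphi_T$. Proposition 1 gives $S_C^*(N)\le S^*(N)+\varepsilon$.

By the Cauchy–Schwarz inequality,

$$|C|\le2\sum_I\big(2+3\sqrt{8\rho|I|}\big)=O\big(|T|+\sqrt{|T|\rho}\big)=O(\rho^{3/4}).$$

We may assume $N\le|C|$. The binary searches and the algorithm of Theorem 1 then take time $O(\rho^{3/4}\log^2(2\rho))=O(\rho)$. $\square$

Any $k^{1+o(1)}$ algorithm for the prescribed-length path problem is enough in this proof. In particular, [2] and [14] can replace [7].

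### 4.2 The convex case

Assume that $g$ is convex and $p$-Lipschitz. For $0<\delta\le p$, apply Lemma 5 to $g+2p\varphi$ with $\tau=\delta/2$. We obtain a grid $C(\delta)$ with $O(\sqrt{p/\delta})$ points. The interpolation errors of $g$ and $2p\varphi$ are non-negative, so each is at most $\delta/2$. By Proposition 1, this grid loses at most $\delta$.

Applying [7] to $C(\varepsilon)$ would leave a factor $\log(N+2)$, which we now remove. As in [3, 4], we charge a price $\lambda$ for each speed. For $0\le\lambda\le\Lambda=4p/N$, let

$$L_P(\lambda)=H(P)+\lambda(|P|-N),\qquad D(\lambda)=\inf_P L_P(\lambda).$$

The function $D$ is concave and upper semicontinuous. It attains its maximum $D^*$ at some $\lambda^*$, and $D^*\le S^*(N)$. The set

$$A(\delta)=\{\lambda\in[0,\Lambda]:D(\lambda)\ge D^*-\delta\}$$

is a closed interval. Contracting it towards $\lambda^*$ and using concavity, we see that its length satisfies

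$$|A(c\delta)|\le c\,|A(\delta)|\qquad(c\ge1). \tag{6}$$

Since $H(\emptyset)-p\le H(P)\le H(\emptyset)$ for all $P$, we have

$$H(\emptyset)-p\le D^*\le H(\emptyset),\qquad H(\emptyset)-5p\le D(\lambda)\le H(\emptyset)-\lambda N.$$

Consequently,

$$\Lambda\notin A(p),\qquad A(5p)=[0,\Lambda]. \tag{7}$$

Let $\mathrm{Probe}(\lambda,\delta)$ return a shortest path on $C(\delta)$ for the weights $w+\lambda$. These weights are Monge and are available in constant time, since bridges are chords. So a probe takes time $O(\sqrt{p/\delta})$. By Proposition 1, the returned selection $P$ satisfies

$$D(\lambda)\le L_P(\lambda)\le D(\lambda)+\delta. \tag{8}$$

The algorithm of Figure 2 makes 31 probes at each precision. Halving the precision during a convex search is reminiscent of [1]. Combining two paths at the end of an approximate search for $\lambda$ is also done in [15].

```
δ := p ;  [α,β] := [0,Λ]
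loop
    build C(δ) ;  s := (β-α)/30
    for i from 0 to 30 do
        λ[i] := α + i·s
        P[i] := Probe(λ[i],δ) ;  v[i] := L_{P[i]}(λ[i])
    if δ ≤ ε/4 then exit loop
    i1, i2 := first and last i such that v[i] ≥ max(v) - 2δ
    [α,β] := [ λ[max(i1-1,0)], λ[min(i2+1,30)] ] ;  δ := δ/2
if |P[0]| ≤ N then return P[0]
find i such that |P[i]| > N ≥ |P[i+1]|
return the selection Q of Lemma 3 for P[i] and P[i+1]
```

**Fig. 2.** Selection for a convex cost in $O(\sqrt{p/\varepsilon})$ operations.

**Theorem 3.** *If $g$ is convex and $p$-Lipschitz and $0<\varepsilon\le p$, the algorithm of Figure 2 returns an $\varepsilon$-optimal selection in time $O(\sqrt{p/\varepsilon})$, uniformly in $N$.*

*Proof.* The round with $\delta=p2^{-j}$ takes time $O(2^{j/2})$, and the last round has $\delta>\varepsilon/8$. This gives the time bound.

We first show that, at the start of each round,

(a) $A(\delta)\subset[\alpha,\beta]$, $\beta\notin A(\delta)$, and either $\alpha=0$ or $\alpha\notin A(\delta)$;

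(b) $\beta-\alpha\le10\,|A(\delta)|$.

Initially, this follows from (6) and (7). Assume that it holds in some round. Then $|A(\delta)|\ge3s$, so $A(\delta)$ contains some $\lambda_i$. By (8), the value $v=\max_iv_i$ satisfies $|v-D^*|\le\delta$. Using (8) again,

$$\lambda_i\in A(\delta)\ \Longrightarrow\ v_i\ge v-2\delta\ \Longrightarrow\ \lambda_i\in A(4\delta).$$

By the first implication, the new interval meets $A(\delta)$, and each of its ends is either unchanged or outside $A(\delta)$. Since $A(\delta)$ is an interval containing $A(\delta/2)$, property (a) is preserved. By the second implication and (6), the new length is at most

$$|A(4\delta)|+2s\le\Big(8+\frac43\Big)|A(\delta/2)|.$$

So (b) is preserved too.

Now consider the last round. If $\lambda_i\notin A(\delta)$, then (8) gives $L_{P_i}(\lambda_i)<D^*\le L_{P_i}(\lambda^*)$. The slope of $L_{P_i}$ is $|P_i|-N$. By (a), we get $|P_{30}|<N$, and also $|P_0|>N$ unless $\alpha=0$.

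Thus, if $|P_0|\le N$, then $\alpha=0$ and $H(P_0)=L_{P_0}(0)\le D^*+\delta$, as required.

Otherwise, the index $i$ sought by the algorithm exists. Let $Q,Q'$ be given by Lemma 3. Since $W=H$ and $L_{Q'}\ge D$, every $\lambda\in[0,\Lambda]$ satisfies

$$H(Q)\le L_{P_i}(\lambda)+L_{P_{i+1}}(\lambda)-D(\lambda). \tag{9}$$

As $|A(\delta)|\ge3s$, there is $\lambda'\in A(\delta)$ with $\lambda'\le\lambda_i-s$ or $\lambda'\ge\lambda_{i+1}+s$.

In the first case, the affine function $L_{P_i}$ is at least $D^*-\delta$ at $\lambda'$ and at most $D^*+\delta$ at $\lambda_i$. Hence $L_{P_i}(\lambda_{i+1})\le D^*+3\delta$. Taking $\lambda=\lambda_{i+1}$ in (9) and using (8) gives $H(Q)\le D^*+4\delta$.

In the second case, $L_{P_{i+1}}(\lambda_i)\le D^*+3\delta$ for the same reason, and we take $\lambda=\lambda_i$. In both cases $H(Q)\le S^*(N)+\varepsilon$. $\square$

### 4.3 Lower bounds

The running time of an algorithm is at least its number of queries plus the number of speeds it returns. Let $q$ be the worst-case value of this sum.

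**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$ and $0<\varepsilon\le cp$. Consider a randomized algorithm that returns an $\varepsilon$-optimal selection with probability at least $2/3$, for every $\mu$ and every cost in a given class.*

1. *For the class of $p$-Lipschitz costs, $q\ge c\,p/\varepsilon$.*
2. *For the class of convex $p$-Lipschitz costs, $q\ge c\sqrt{p/\varepsilon}$.*

*Both bounds hold even if $\mu$ is known in advance.*

*Proof.* We treat the returned speeds as final queries.

For the first claim, let $\mu$ be concentrated at $1/2$. Fix $R=\lfloor p/(6\varepsilon)\rfloor$ disjoint open intervals of length $6\varepsilon/p$. Let $g$ vanish except on one of them, chosen uniformly, where it is a symmetric downward tent of depth $3\varepsilon$.

Selecting the tip gives $H\le-3\varepsilon/2$, whereas a selection missing the interval gives $H=0$. Until it queries this interval, the algorithm behaves as it does for $g=0$. Its success probability is thus at most $q/R$, and $q\ge2R/3$.

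For the second claim, put $m=\lceil N/2\rceil$ and $Z=\sqrt{p/\varepsilon}/36$.

*Suppose first that $m>Z$.* Take $g(f)=pf^2/2$ and $\mu$ uniform. An interval of length $l$ between consecutive speeds contributes $pl^3/12$ to $H-\int g\,d\mu$. With $n$ speeds, the minimum of this excess is $p/(12(n+1)^2)$. For $n=N$ it is at most $p/(48Z^2)=27\varepsilon$. An $\varepsilon$-optimal selection of size $n$ therefore has $n+1\ge\sqrt{p/(336\varepsilon)}$, which proves the claim.

*Suppose now that $m\le Z$.* Let $R=\lfloor Z/m\rfloor$, $K=2R$ and $\tau=1/K^2$. We work on $[0,\omega]$ and rescale at the end. Here $\omega=3m$ if $N$ is odd, and $\omega=3m+1$ if $N$ is even.

For $0\le j<m$, call $[3j,3j+3]$ a *block* and $[3j+1,3j+2]$ its *middle*. The $N-m$ multiples of $3$ in $(0,\omega)$ are called *heavy*. Let $\mu_0$ give mass $3$ to each heavy point and mass $1$ to each end of each middle. Its total mass is at most $5m$.

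Let $C$ consist of the integers of $[0,\omega]$ and the multiples of $1/K$ in the middles. Start from the interpolation of $x^2$ on $C$. Cut each middle into $R$ open *slots* of length $1/R$. To *notch* the slot centered at $3j+z$ is to lower the value at its center by $\tau z(3-z)/3\le3\tau/4$, keeping the function piecewise affine on $C$.

Before notching, the slope increases by at least $2/K$ at each interior point of $C$. A notch reduces such an increase by at most $1/K$. With at most one notch per block, we thus get a convex function $g$ with slopes in $[0,2\omega]$. Its values at the integers do not depend on the notches.

Write $X(P)=\int(h_P-g)\,d\mu_0$. We claim that, with $n$ notched blocks,

$$\min_{|P|\le N}X(P)=m-n\tau. \tag{10}$$

Consider a block whose ends are available. With no speed inside, its contribution to $X$ is $4$. With exactly one speed $3j+z\in C$ inside, it is $(z-1)+(2-z)=1$, unless this speed is the center of a notch. In that case it is

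$$1-\frac{\tau z(3-z)}{3}\Big(\frac1z+\frac1{3-z}\Big)=1-\tau.$$

Selecting the heavy points and one suitable speed per block therefore attains the value in (10).

For the converse, we minimize $X(P)+2|P|$ over all selections. By Lemma 4, we may assume $P\subset C$. If a heavy point is missing from $P$, its available neighbors are at distance at least $1$. So $h_P-g\ge1-3\tau/4>2/3$ at that point, and adding it decreases $X$ by more than $2$. A minimizer thus contains all heavy points.

A block with no speed inside, or with at least two, then contributes at least $4$ to $X(P)+2|P|$. Hence each block contributes at least $3$, or $3-\tau$ if it is notched. We obtain

$$X(P)+2|P|\ge2(N-m)+3m-n\tau=2N+m-n\tau,$$

which proves (10).

Now notch one slot in each block, uniformly and independently. Let $n$ be the number of notched slots queried by the algorithm. Erasing the other notches does not change $X$ for the returned selection. By (10), its error is at least $(m-n)\tau$.

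Rescale to the cost $f\mapsto p\,g(\omega f)/(2\omega^2)$ on $[0,1]$, which is convex and $p$-Lipschitz, and normalize the measure. Since $\omega\le4m$, errors are multiplied by at least $p/(160m^3)$. If $n\le m/2$, the error is at least

$$\frac{p}{1280\,m^2R^2}\ge\frac{p}{1280\,Z^2}>\varepsilon .$$

Success with probability $2/3$ therefore requires $\mathbb E[n]\ge m/3$.

A query reveals at most whether one slot is notched. As long as fewer than $R/2$ slots of a block have been tried, a new slot of that block is notched with conditional probability at most $2/R$. Moreover, at most $2q/R$ blocks have $R/2$ or more slots tried. So $\mathbb E[n]\le4q/R$, and

$$q\ge mR/12\ge Z/24.\qquad\square$$

## 5 Several extensions

### 5.1 Diminishing returns

For Monge weights, the optimal cost is known to be convex in the number of edges [3, 4]. The bridges transfer this property to non convex costs.

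**Proposition 2.** *For every bounded $g$ and every $N\ge1$,*

$$S^*(N)-S^*(N+1)\le S^*(N-1)-S^*(N).$$

*Proof.* Take selections $P$ and $P'$ with $N+1$ and $N-1$ points, and let $C=P\cup P'\cup\{0,1\}$. Lemma 3 gives two selections $Q,Q'$ with $N$ points. By Lemma 2,

$$2S^*(N)\le W(Q)+W(Q')\le W(P)+W(P')\le H(P)+H(P').$$

It remains to take the infimum over $P$ and $P'$. $\square$

### 5.2 Smooth non convex costs

Suppose that $g$ is $p$-Lipschitz and twice differentiable, with $g''\le B$ for a known $B>0$. Any grid of mesh at most $1/K$ satisfies $g_C\le g+B/(8K^2)$.

For $\varepsilon\le p$, take the uniform grid with $K=\lceil\sqrt{B/(4\varepsilon)}\rceil$ and add the grid $T$ of Section 4.1. By Proposition 1 and Theorem 1, an $\varepsilon$-optimal selection is found in time $O(k\log^2k)$, where $k=O(\sqrt{(p+B)/\varepsilon})$.

### 5.3 Static leakage

Leakage may make the cost jump at speed $0$. Theorem 1 already allows this. For the approximation, suppose that $g$ agrees on $(0,1]$ with a $p$-Lipschitz function $g^+$. Suppose also that $g^+(0)$ is known, that $g(0)\le g^+(0)$, and that $g(1)-g(0)\le p$.

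The first slope of any $h_P$ is at least $-p$, and its last slope is at most $p$. This is the only use of the Lipschitz assumption in Proposition 1, which therefore still holds. Since $g_C\le g^+_C$, the grids built for $g^+$ are also valid for $g$.

For $\varepsilon\le p$, Theorem 1 then gives an $\varepsilon$-optimal selection in time $O(p/\varepsilon)$. If $g^+$ is convex, the time is $O(\sqrt{p/\varepsilon}\,\log^2(2p/\varepsilon))$.

## 6 Conclusion

With unit-cost queries and arithmetic, and for small $\varepsilon/p$, selecting speeds within an additive error $\varepsilon$ takes time $\Theta(p/\varepsilon)$ for $p$-Lipschitz costs and $\Theta(\sqrt{p/\varepsilon})$ for convex ones, whatever the number of speeds. On a given grid, an arbitrary cost can be handled exactly in near-linear time. We do not know whether the logarithmic factors of Theorem 1 are necessary.
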